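\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}
\usepackage[plain]{algorithm}
\usepackage{algpseudocode}

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\polylog}{polylog}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newproof{proof}{Proof}

\begin{document}
\begin{frontmatter}

\title{Lower bounds for verifying and correcting products of three or more integer matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Wu and Wang detect $k$ erroneous entries in a matrix product by applying $\sqrt{k}$ test vectors from each side. We show that for a fixed number $r\geq 3$ of $n\times n$ integer factors, such two-sided tests are optimal among algorithms that use ring operations and comparisons. Suppose that a class of errors needs $m$ test vectors per side. Then the number of nonscalar multiplications needed to detect these errors deterministically is, up to a constant factor, the tensor rank of multiplying an $m\times n$ matrix by an $n\times n$ matrix. The class is arbitrary, but the values computed on correct inputs must be $O(\alpha^{2r-1})$, where $\alpha$ bounds the entries of the factors. We have $m=\lfloor\sqrt{k}\rfloor$ for $k$ erroneous entries, and $m=n$ for errors of rank one. For correcting errors from a linear space, the lower bound holds for randomized algorithms and with no bound on the values. A deterministic algorithm matches it in the exponent for every pattern of erroneous positions.
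\end{abstract}

\begin{keyword}
matrix multiplication\sep verification\sep correction\sep lower bound\sep tensor rank
\end{keyword}

\end{frontmatter}

\section{Introduction}

Freivalds~\cite{Freivalds77} showed that a claimed product $C$ of $n\times n$ matrices can be checked with $O(n^2)$ operations by applying both sides to a random vector. His test works for any fixed number of factors, for instance for a change of basis $Q^TAQ$. Korec and Wiedermann~\cite{KW14} gave a deterministic version over the integers, but its numbers are about $n$ times as long as the entries of the product. Deterministic algorithms with short numbers have therefore been studied under a promise on the error, usually that at most $k$ entries of $C$ are wrong.

\medskip
For two factors, G\k{a}sieniec et al.~\cite{GLLPT17} corrected $k$ errors deterministically in $\tilde O(kn^2)$ time, and K\"unnemann~\cite{Kunnemann18} did so over the integers in $\tilde O(\sqrt{k}n^2+k^2)$ time. Wu and Wang~\cite{WW23} obtained $O(\sqrt{k}n^2+k^2n)$ operations with an elementary tool. They multiply the error matrix, from the left and from the right, by a \emph{certificate} of $\sqrt{k}$ fixed vectors. Bennett et al.~\cite{BGGW24,BGGW25} evaluated such two-sided tests by fast rectangular multiplication. For $k=n^{\kappa}$ this gives the exponent $\omega(1,1,\kappa/2)$, where $\omega(1,1,\delta)$ is the exponent of multiplying an $n\times n$ matrix by an $n\times n^{\delta}$ matrix. Recently, Graia~\cite{Graia26} reached the optimal exponent $\omega(1,1,\max\{\kappa-1,0\})$ by compressing both factors before multiplying them. This saving is not available for a middle factor, whereas two-sided tests apply to any number of factors.

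\medskip
Several lower bounds are known. For two factors and arbitrary errors, Bennett et al.~\cite{BGGW24} proved a barrier for algorithms that evaluate linear tests separately, and Chen~\cite{Chen26} showed that deterministic verification over the reals has the matrix multiplication exponent $\omega$. Musco and Ramesh~\cite{MR26} showed that recovering a matrix with a known sparsity pattern takes between $d$ and $2d$ matrix-vector products, where $d$ is the degeneracy of the pattern. Their bound treats the matrix as a black box, so it does not constrain an algorithm that reads the factors.

\medskip
In this paper, we show that with $r\geq 3$ factors, reading them does not help. We consider algorithms that use ring operations and comparisons, and whose number of steps is bounded in terms of $n$. For a class $\mathcal{E}$ of error matrices, let $\tau(\mathcal{E})$ be the least number of test vectors per side that expose all its nonzero members. Let $R(m)$ be the tensor rank of multiplying an $m\times n$ matrix by an $n\times n$ matrix. For fixed $r\geq 3$ we prove the following.

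\begin{itemize}
\item For every class $\mathcal{E}$, deterministic detection takes $\Theta(R(\tau(\mathcal{E})))$ nonscalar multiplications, provided that the values computed on correct inputs are $O(\alpha^{2r-1})$, where $\alpha$ bounds the entries of the factors (Theorem~\ref{thm:detect}). For $k$ erroneous entries this is $\Theta(R(\lfloor\sqrt{k}\rfloor))$. For errors of rank one it is $\Theta(R(n))$, the cost of a full matrix multiplication, although $2n^2$ nonscalar multiplications suffice when $r=2$.
\item For every linear space $L$, correcting errors from $L$ takes $\Omega(R(\tau(L)))$ nonscalar multiplications, even with randomization and unbounded values (Theorem~\ref{thm:correct}). This turns the query bound of Musco and Ramesh into an arithmetic lower bound for every pattern.
\item Errors of degeneracy at most $d$ can be corrected deterministically from $d^{1+\varepsilon}\polylog n$ fixed test vectors, without knowing their positions (Theorem~\ref{thm:algo}). Hence the bound for each pattern is tight in the exponent.
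\end{itemize}

Thus, for three or more factors, the $\sqrt{k}$ of Wu and Wang can be replaced by the degeneracy of the error, and any further polynomial gain in this model has to come from faster matrix multiplication.

\medskip
The restriction on the values in the first result is of the kind that motivates~\cite{WW23}. Their certificate produces values of $O(\alpha^r)$ for fixed $n$, and the algorithm of~\cite{KW14} shows that some restriction is needed unless $\omega=2$. Section~\ref{sec:pre} describes the model and the tools. Section~\ref{sec:verify} treats verification, and Section~\ref{sec:correct} treats correction.

\section{Preliminaries}
\label{sec:pre}

Throughout, $n\geq 2$, and $r\geq 3$ unless stated otherwise. We write $[n]=\{1,\dots,n\}$ and $\langle W,E\rangle=\tr(W^TE)$. A \emph{line} is a row or a column. An input consists of integer $n\times n$ matrices $\bA=(A_1,\dots,A_r)$ and $C$. Put $P(\bA)=A_1\cdots A_r$. The \emph{error} of the input is $E=C-P(\bA)$, and the input is \emph{correct} if $E=0$.

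\medskip
An \emph{algorithm} is a finite computation tree, which may depend on $n$ and on the class of errors. Its \emph{values} are the input entries, rational constants, and the results of its nodes. A node either adds, subtracts or multiplies two earlier values, or branches three ways on the sign of a value. A leaf accepts, rejects, or outputs a matrix of values. Each value is a polynomial in the input entries. A multiplication is \emph{nonscalar} if neither operand is a constant polynomial. The \emph{cost} of the algorithm is the largest number of nonscalar multiplications on a path, so a lower bound on the cost also bounds the number of operations. A \emph{program} is an algorithm without branching. A \emph{randomized} algorithm of cost $T$ is a distribution over trees of cost at most $T$ whose depths have a common bound.

\medskip
We let $R(m)$ be the rank over $\mathbb{Q}$ of the trilinear form $\tr(XYZ)$, where $X$, $Y$ and $Z$ have sizes $m\times n$, $n\times n$ and $n\times m$, and we put $R(0)=0$. We use some standard facts~\cite{BCS97,LR83}. The function $R$ is nondecreasing. An $n\times n$ matrix can be multiplied by $m$ vectors, from either side, at cost $R(m)$. For $m=\Theta(n^{\delta})$ with $0\leq\delta\leq 1$, both $R(m)$ and the least total number of operations for this product are $n^{\omega(1,1,\delta)+o(1)}$. Finally, $R(m)\geq (mn^2)^{\omega/3}$.

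\medskip
The first tool is a standard truncation argument, which goes back to Strassen~\cite{Strassen73}.

\begin{lemma}
\label{lem:cubic}
If a program of cost $T$ computes a polynomial $h$, then the homogeneous cubic part of $h$ is a sum of $T$ products of three linear forms.
\end{lemma}

\begin{proof}
Write $f^{(i)}$ for the homogeneous part of $f$ of degree $i$. Let $u_j$ and $v_j$ be the operands of the $j$th nonscalar multiplication, and put $q_j=u_j^{(1)}v_j^{(1)}$. We claim that for every value $f$, the part $f^{(2)}$ is a rational combination of the $q_j$, and $f^{(3)}=\sum_j q_j\ell_j$ for some linear forms $\ell_j$. This holds for variables and constants, and it is preserved by linear combinations. It is preserved by a nonscalar multiplication because
\begin{align*}
(uv)^{(2)}&=u^{(0)}v^{(2)}+u^{(2)}v^{(0)}+u^{(1)}v^{(1)},\\
(uv)^{(3)}&=u^{(0)}v^{(3)}+u^{(3)}v^{(0)}+u^{(1)}v^{(2)}+u^{(2)}v^{(1)}.
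\end{align*}
The claim for $f=h$ gives the lemma.
\qed\end{proof}

The second tool is a form of Flanders' lemma on spaces of matrices of bounded rank~\cite{Flanders62}.

\begin{lemma}
\label{lem:flanders}
Let $\mathcal{W}$ be a linear space of rational $n\times n$ matrices in which the largest rank is $m$. There are integer $n\times m$ matrices $U$ and $V$ such that, whenever $U^TE=0$ and $EV=0$, we have $\langle W,E\rangle=0$ for all $W\in\mathcal{W}$.
\end{lemma}

\begin{proof}
Fix $W_0\in\mathcal{W}$ of rank $m$. Let the columns of $U$ and $V$ be integer bases of the column spaces of $W_0$ and $W_0^T$, respectively. Choose $n\times m$ matrices $F$ and $F'$ with $F^TW_0F'=I_m$. Let $W\in\mathcal{W}$, and let the vectors $a$ and $b$ satisfy $a^TW_0=0$ and $W_0b=0$. The $(m+1)\times(m+1)$ matrix
\[(F\mid a)^T(\lambda W_0+W)(F'\mid b)\]
is singular for every rational $\lambda$. The coefficient of $\lambda^m$ in its determinant is $a^TWb$, so $a^TWb=0$.

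Now suppose that $U^TE=0$ and $EV=0$. Write $E=\sum_i a_ib_i^T$, with each $a_i$ in the column space of $E$ and each $b_i$ in its row space. Then $a_i^TW_0=0$ and $W_0b_i=0$, and hence $\langle W,E\rangle=\sum_i a_i^TWb_i=0$.
\qed\end{proof}

The last tool is needed only for the algorithm in Section~\ref{sec:algo}. It is~\cite[Theorem~3.2]{BGGW25}, with the time bound on arbitrary inputs from~\cite[Lemma~2.5]{Graia26}.

\begin{lemma}
\label{lem:sensing}
Fix $\varepsilon>0$. For $1\leq m\leq n$, one can construct deterministically in $\tilde O(n)$ time a $0/1$ matrix $H$ with $n$ columns, $O(m^{1+\varepsilon}\polylog n)$ rows, and $\polylog n$ ones per column. There is a deterministic procedure \textsc{Decode} that returns $y$ on input $Hy$ whenever $y\in\mathbb{Z}^n$ has at most $m$ nonzeros. On every input, it returns a vector within $O(m^{1+\varepsilon}\polylog n)$ ring operations, zero tests and index operations.
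\end{lemma}

\section{Verifying the product}
\label{sec:verify}

\subsection{The certificate}

A \emph{certificate of width $m$} is a pair $(U,V)$ of integer $n\times m$ matrices. It \emph{misses} a matrix $E$ if $U^TE=0$ and $EV=0$. For a set $\mathcal{E}$ of rational matrices, $\tau(\mathcal{E})$ is the least width of a certificate that misses no nonzero member of $\mathcal{E}$. The pair $(I,I)$ shows that $\tau(\mathcal{E})\leq n$.

\medskip
A \emph{pattern} is a set $G\subseteq[n]\times[n]$, and $L_G$ is the space of rational matrices that vanish outside $G$. The \emph{degeneracy} of $G$ is the largest $d$ for which some nonempty subset of $G$ has at least $d$ positions in every line that it meets. It is $0$ if $G$ is empty. The degeneracy of a matrix is that of its set of nonzero positions. Deleting lines one at a time shows that a matrix of degeneracy at most $d$ has at most $d(a+b)$ nonzeros in any $a\times b$ submatrix.

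In the next lemma, the upper bounds use the argument of Wu and Wang~\cite{WW23}, and the count in part~(a) is that of Musco and Ramesh~\cite{MR26}.

\begin{lemma}
\label{lem:width}
\begin{enumerate}
\item[(a)] If $G$ has degeneracy $d$, then $d/2\leq\tau(L_G)\leq d$. One certificate of width $d$ works for all such $G$.
\item[(b)] For $1\leq k\leq n^2$, the integer matrices with at most $k$ nonzeros have $\tau=\lfloor\sqrt{k}\rfloor$, and so do those among them of rank one.
\item[(c)] The integer matrices of rank one have $\tau=n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $V$ be an integer $n\times d$ matrix in which any $d$ rows are independent, such as the reduced Vandermonde matrix of~\cite{WW23}. A nonzero matrix of degeneracy at most $d$ has a nonzero line with at most $d$ nonzeros, so $(V,V)$ does not miss it.

For the lower bound in~(a), take a subset of $G$ that meets $a$ rows and $b$ columns and has at least $d$ positions in each. It has at least $d(a+b)/2$ positions. A certificate of width $m$ imposes at most $m(a+b)$ linear conditions on the matrices supported there, so it misses a nonzero one if $m<d/2$.

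A matrix of degeneracy $d$ has at least $d^2$ nonzeros, which gives the upper bound in~(b). Conversely, let $(U,V)$ have width $m<\lfloor\sqrt{k}\rfloor$. There are nonzero integer vectors $x$ and $y$, supported on $[m+1]$, with $U^Tx=0$ and $V^Ty=0$. The matrix $xy^T$ is missed, has rank one, and has at most $(m+1)^2\leq k$ nonzeros. Part~(c) is the case $k=n^2$.
\qed\end{proof}

\subsection{Extracting a certificate from a computation}

A \emph{check} is a polynomial $g(\bA,C)$ such that $g(\bA,P(\bA))$ is identically zero. Let $\nabla g(\bA)$ be the matrix of the derivatives $\partial g/\partial C_{ij}$ at the point $(\bA,P(\bA))$. For a check $g$,
\begin{equation}
\label{eq:taylor}
g(\bA,P(\bA)+E)=\langle\nabla g(\bA),E\rangle+(\text{terms of degree at least two in }E).
\end{equation}
For example, the check $u^T(C-P(\bA))v$ has gradient $uv^T$. Deriving lower bounds from the derivatives of such polynomials is a classical idea; see B\"urgisser and Lickteig~\cite{BL92}. The next lemma shows that a cheap check has a gradient of small rank, however that gradient depends on the factors. This is the step that needs three factors.

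\begin{lemma}
\label{lem:key}
Let $g$ be a check computed by a program of cost $T$, and let $\bB=(B_1,\dots,B_r)$ consist of invertible rational matrices. If $W=\nabla g(\bB)$ has rank $m$, then $R(m)\leq 36T$.
\end{lemma}

\begin{proof}
Let $s=\lfloor n/2\rfloor$. Take matrices $X'$, $Y'$ and $Z'$ of distinct variables, of sizes $n\times s$, $s\times(n-s)$ and $(n-s)\times n$. Pad them to $n\times n$ matrices as follows:
\[
X=\begin{pmatrix}X'&0\end{pmatrix},\qquad
Y=\begin{pmatrix}0&Y'\\0&0\end{pmatrix},\qquad
Z=\begin{pmatrix}0\\Z'\end{pmatrix}.
\]
Then $Y^2=0$, $XZ=0$ and $XYZ=X'Y'Z'$. Hence $(I+X-Y)(I+Y)=I+X+XY$, and
\begin{equation}
\label{eq:gadget}
(I+X-Y)(I+Y)(I+Z-Y)=I+X-Y+Z+XYZ.
\end{equation}
Note that the right-hand side has no quadratic term.

Let $N_1,N_2,N_3$ be the three factors on the left of~\eqref{eq:gadget}, and let $N_i=I$ for $i>3$. Put $Q_0=I$ and $Q_i=B_1\cdots B_i$, and substitute
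\[A_i=Q_{i-1}^{-1}N_iQ_i,\qquad C=(I+X-Y+Z)Q_r\]
into $g$. All substituted entries are affine in the variables, so the resulting polynomial $h$ is computed at cost at most $T$. The constant term of $A_i$ is $B_i$. Moreover $P(\bA)=N_1N_2N_3Q_r$, so the error is $-XYZQ_r$, which is homogeneous of degree three. By~\eqref{eq:taylor}, the cubic part of $-h$ is
\[\langle W,XYZQ_r\rangle=\tr(SX'Y'Z'),\qquad\text{where }S=Q_rW^T.\]

By Lemma~\ref{lem:cubic}, this form is a sum of $T$ products of three linear forms. Split each linear form into its parts in $X'$, $Y'$ and $Z'$, and keep the terms that are linear in each of the three. Each product leaves at most six terms. Thus the trilinear form $\tr(SX'Y'Z')$ has rank at most $6T$.

Since $S$ has rank $m$, there are $n\times m$ matrices $F$ and $F'$ with $F^TSF'=I_m$. The substitution $X'=F'X''$, $Z'=Z''F^T$ turns the form into $\tr(X''Y'Z'')$. This is the matrix multiplication tensor of dimensions $m$, $s$ and $n-s$, whose rank is therefore at most $6T$. As $n\leq 3s$ and $n\leq 2(n-s)$, the tensor of dimensions $m$, $n$ and $n$ splits into six blocks of at most that size. Hence $R(m)\leq 36T$.
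\qed\end{proof}

\begin{lemma}
\label{lem:extract}
Let $g_1,\dots,g_p$ be checks computed by one program of cost $T$, and let $\bB$ consist of invertible rational matrices. There is a certificate of width $m$, with $R(m)\leq 36T$, such that every matrix $E$ that it misses satisfies $\langle\nabla g_i(\bB),E\rangle=0$ for all $i$.
\end{lemma}

\begin{proof}
Let $\mathcal{W}$ be the span of the matrices $\nabla g_i(\bB)$, and let $m$ be the largest rank in $\mathcal{W}$. Every member of $\mathcal{W}$ is the gradient of a rational combination of the $g_i$, which is again a check of cost at most $T$. Lemma~\ref{lem:key} gives $R(m)\leq 36T$, and Lemma~\ref{lem:flanders} gives the certificate.
\qed\end{proof}

\subsection{The cost of detection}

An algorithm \emph{detects} $\mathcal{E}$ if it accepts every correct input and rejects every input whose error is a nonzero member of $\mathcal{E}$. For an integer $D\geq r$, we call an algorithm \emph{$D$-bounded} if both of the following hold.
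\begin{enumerate}
\item[(i)] Every value computed on a correct input is $O(\alpha^D)$, where $\alpha\geq 1$ bounds the absolute values of the entries of the factors. The hidden constant may depend on the tree, and hence on $n$.
\item[(ii)] Either $D<2r$, or every value has degree at most one in the entries of $C$.
\end{enumerate}
In particular, values of $O(\alpha^{2r-1})$ are allowed with no condition on the structure of the algorithm.

\begin{theorem}
\label{thm:detect}
Let $r\geq 3$, and let $\mathcal{E}$ be any set of integer $n\times n$ matrices. Every deterministic $D$-bounded algorithm that detects $\mathcal{E}$ has cost at least
\[\frac{R(\tau(\mathcal{E}))}{18D^2}.\]
Conversely, some deterministic algorithm of cost at most $2(r-1)R(\tau(\mathcal{E}))$ detects $\mathcal{E}$ and is $D$-bounded for every $D\geq r$.
\end{theorem}

\begin{proof}
For the upper bound, take an optimal certificate $(U,V)$. Compare $CV$ with $A_1(A_2\cdots(A_rV))$, and proceed symmetrically with $U$. Each side needs $r-1$ products of two nonconstant matrices. All values are $O(\alpha^r)$ on correct inputs and have degree at most one in $C$.

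\medskip
For the lower bound, consider a $D$-bounded algorithm of cost $T$ that detects $\mathcal{E}$. We first select an accepting path. For a value $f$, put $\bar f(\bA)=f(\bA,P(\bA))$ and $e(f)=\deg\bar f$, with $e(f)=-\infty$ if $\bar f=0$. The tree is finite, so there is a tuple $\bB$ of integer matrices with nonzero determinants at which the top-degree part of every nonzero $\bar f$ is nonzero. The sign of each $\bar f(t\bB)$ is then constant for large $t$. Thus, for all large integers $t$, the correct inputs $(t\bB,t^rP(\bB))$ follow a single path $\pi$, and this path accepts.

Below we consider only the values on $\pi$, including the input entries and the constants. If $\bar f\neq 0$, then $|\bar f(t\bB)|=\Theta(t^{e(f)})$. Condition~(i) therefore gives
\begin{equation}
\label{eq:degree}
e(f)\leq D\qquad\text{for every value $f$ on $\pi$.}
\end{equation}

\medskip
Next we extract a certificate. Give weight $1$ to the entries of the factors and weight $r$ to the entries of $C$. Write $f=\sum_j f_j$, where $f_j$ is the part of weight $j$. Since $P$ is homogeneous of degree $r$, the polynomial $f_j(\bA,P(\bA))$ is the part of $\bar f$ of degree $j$. Hence $f_j$ is a check whenever $j>e(f)$.

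One program computes $f_0,\dots,f_D$ for all values $f$ on $\pi$ at cost at most $D^2T/2$. Indeed, the parts of weight zero are constants, so a nonscalar multiplication $f=f'f''$ needs only the nonscalar products $f'_if''_j$ with $i,j\geq 1$ and $i+j\leq D$. Apply Lemma~\ref{lem:extract} to the checks $f_j$ with $e(f)<j\leq D$. We obtain a certificate of width $m$ with $R(m)\leq 18D^2T$. It remains to prove that $m\geq\tau(\mathcal{E})$.

\medskip
Suppose that this certificate misses a nonzero $E\in\mathcal{E}$, and put
\[p_{f,j}(\lambda)=f_j(\bB,P(\bB)+\lambda E).\]
We claim that
\begin{equation}
\label{eq:vanish}
p_{f,j}=0\qquad\text{for every value $f$ on $\pi$ and every $j>e(f)$.}
\end{equation}
If $j\leq D$, then $f_j$ has degree at most one in $C$ by condition~(ii). So~\eqref{eq:taylor} gives $p_{f,j}(\lambda)=\lambda\langle\nabla f_j(\bB),E\rangle=0$. For $j>D$ we use induction along $\pi$. Input entries and constants have no part of such a weight. If $f=f'\pm f''$, then $j$ exceeds both $e(f')$ and $e(f'')$ by~\eqref{eq:degree}, and the induction hypothesis applies. If $f=f'f''$, then $e(f)=e(f')+e(f'')$ and $p_{f,j}=\sum_i p_{f',i}\,p_{f'',j-i}$. Each term has $i>e(f')$ or $j-i>e(f'')$, so it is zero. This proves~\eqref{eq:vanish}.

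Now consider the integer input $(t\bB,t^rP(\bB)+E)$, whose error is $E$. By~\eqref{eq:vanish},
\[f(t\bB,t^rP(\bB)+E)=\sum_{j\leq e(f)}t^j\,p_{f,j}(t^{-r}).\]
If $\bar f=0$, this sum is empty. Otherwise it equals $t^{e(f)}(p_{f,e(f)}(0)+o(1))$, and $p_{f,e(f)}(0)$ is the nonzero value of the top-degree part of $\bar f$ at $\bB$. For large $t$, every value on $\pi$ thus has the same sign as on the correct input. The erroneous input follows $\pi$ and is accepted, a contradiction.
\qed\end{proof}

\begin{remark}
Unless $\omega=2$, the theorem fails for $r=2$. Let $z=(1,\lambda,\dots,\lambda^{n-1})^T$. If the error is $xy^T\neq 0$, then $z^T(C-A_1A_2)z=(z^Tx)(y^Tz)$ is a nonzero polynomial in $\lambda$ of degree at most $2n-2$. Comparing $z^TCz$ with $(z^TA_1)(A_2z)$ at $2n-1$ points detects it at cost $n(2n-1)$. This is a rank-one test of the kind used by Forbes and Shpilka~\cite{FS12}. For three factors, the same class costs $\Omega(R(n))=\Omega(n^{\omega})$ for fixed $D$, by Lemma~\ref{lem:width}(c).
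\end{remark}

\section{Correcting the product}
\label{sec:correct}

\subsection{The lower bound}

When the errors range over a linear space, the output of a correction algorithm supplies the checks directly. No bound on the values is then needed.

\begin{theorem}
\label{thm:correct}
Let $r\geq 3$, and let $L$ be a linear space of rational $n\times n$ matrices. Suppose that a randomized algorithm of cost $T$ outputs $P(\bA)$ with probability at least $1/2$ on every integer input whose error lies in $L$. Then $T\geq R(\tau(L))/36$.
\end{theorem}

\begin{proof}
Let $E_1,\dots,E_l$ be a basis of $L$ consisting of integer matrices, and let $h$ bound the depths of the trees. The output of a leaf is a matrix $F(\bA,C)$ of polynomials of degree at most $2^h$. Call the leaf \emph{exact} if
\[F\Bigl(\bA,P(\bA)+\sum_i z_iE_i\Bigr)-P(\bA)\]
is identically zero in $\bA$ and $z_1,\dots,z_l$. The entries of this matrix have degree at most $r2^h$.

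Choose the entries of $\bA$ and the numbers $z_i$ independently and uniformly from $[M]$, where $M>2r6^h$. By the Schwartz--Zippel lemma~\cite{Schwartz80}, the output of a leaf that is not exact equals $P(\bA)$ with probability at most $r2^h/M$. A tree has at most $3^h$ leaves, so a tree without an exact leaf succeeds with probability less than $1/2$. Hence some tree has an exact leaf.

The path to this leaf gives a program of cost at most $T$ for the polynomials $g_{ij}=C_{ij}-F_{ij}(\bA,C)$. By exactness, $g_{ij}(\bA,P(\bA)+E)=E_{ij}$ for all $\bA$ and all $E\in L$. Thus each $g_{ij}$ is a check, and for $\bB=(I,\dots,I)$ we have
\[\langle\nabla g_{ij}(\bB),E\rangle=E_{ij}\qquad\text{for all }E\in L.\]
The certificate given by Lemma~\ref{lem:extract} therefore misses no nonzero member of $L$. Its width $m$ satisfies $R(\tau(L))\leq R(m)\leq 36T$.
\qed\end{proof}

\begin{remark}
If $L$ consists of the matrices supported on a square block, there is a shorter proof. One pads the outer factors with zeros, sets $C=0$, and applies the Baur--Strassen theorem~\cite{BS83} to the trace of the block. A general pattern contains no useful block. For instance, the incidence pattern of a projective plane on $n$ points has no $2\times 2$ block, but its degeneracy is $\Theta(\sqrt{n})$. Theorem~\ref{thm:correct} still gives the lower bound $\Omega(R(\lfloor\sqrt{n}\rfloor))$ for it.
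\end{remark}

\subsection{The algorithm}
\label{sec:algo}

We now correct an error $E$ of degeneracy at most $d$, where $d\geq 1$ is given and the positions are not. For known positions, one can repeatedly recover the sparse lines~\cite{MR26}. For unknown positions, a dense line may be mistaken for a sparse one, and its false correction then damages other lines. We decode rows and columns alternately, as in Z\'emor's decoder~\cite{Zemor01}, and a line whose decoding fails withdraws its earlier changes. Backtracking of this kind is also used for product codes~\cite{HP18}, and Graia~\cite{Graia26} controls false corrections by other means when the total number of errors is bounded.

\medskip
Let $K$ be the least positive integer with $2^K>76Kn$, so that $K=O(\log n)$. Put
\[\theta=9d,\qquad m=16K\theta+d,\]
and take $H$ and \textsc{Decode} from Lemma~\ref{lem:sensing} for the sparsity $\min\{m,n\}$. Algorithm~\ref{alg:main} maintains an estimate $N$ of $E$. Each position has at most one \emph{owner}, which is its row or its column. We write $(E-N)_{\ell}$ for line $\ell$ of $E-N$, viewed as a column vector. The vector $H(E-N)_{\ell}$ is obtained from $HE$, $EH^T$ and $N$.

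\begin{algorithm}[t]
\begin{algorithmic}[1]
\Require $E=C-P(\bA)$ has degeneracy at most $d$
\Ensure $C=P(\bA)$
\State compute $HE$ and $EH^T$, applying the factors one at a time \label{line:tests}
\State $N\gets 0$; no position has an owner
\For{$s=1,\dots,K$}
  \For{each row $\ell$ if $s$ is odd, or each column $\ell$ if $s$ is even}
    \State $y\gets\textsc{Decode}(H(E-N)_{\ell})$
    \If{$y$ has at most $\theta$ nonzeros}
      \State add $y$ to line $\ell$ of $N$
      \State make $\ell$ the owner of the positions where $y$ is nonzero
    \Else
      \State set every entry of $N$ owned by $\ell$ to zero
    \EndIf
  \EndFor
\EndFor
\State $C\gets C-N$
\end{algorithmic}
\caption{Correcting an error of degeneracy at most $d$ at unknown positions.}
\label{alg:main}
\end{algorithm}

\begin{lemma}[Correctness of Algorithm~\ref{alg:main}]
\label{lem:correctness}
After round $K$, we have $N=E$.
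\end{lemma}

\begin{proof}
The lines processed in one round are disjoint. Call such a line \emph{heavy} if it contains more than $\theta$ nonzeros of $E-N$ at the start of the round, and \emph{very heavy} if it contains more than $m$. A line that is not heavy agrees with $E$ after the round. A heavy line that is not very heavy is decoded exactly, so all entries that it owns are set to zero. Let $a_s$ and $b_s$ be the numbers of heavy and very heavy lines in round $s$, and put $b_0=0$.

Call a position \emph{spurious} if $N$ is nonzero there and $E$ is zero. We claim that after round $s$, the owner $\ell$ of a spurious position was very heavy in round $s$ or $s-1$. Let $s'\in\{s-1,s\}$ be the last round in which $\ell$ was processed. The crossing line can change the entry only by acquiring or holding its ownership, and $\ell$ has had no chance to take it back since round $s'$. So the entry had the same value and the same owner at the end of round $s'$. By the previous paragraph, $\ell$ was very heavy in that round.

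A line owns at most $K\theta$ positions. Hence there are at most $K\theta(b_s+b_{s-1})$ spurious positions after round $s$. Put
\[\phi_s=da_s+K\theta(b_s+b_{s-1}).\]
After round $s$, every nonzero of $E-N$ lies in one of the $a_s$ heavy lines, at a position that is spurious or is a nonzero position of $E$. By the bound on the degeneracy, any $c$ lines of round $s+1$ then contain at most $dc+\phi_s$ nonzeros of $E-N$. Applying this to the heavy lines and to the very heavy lines of round $s+1$ gives
\[8d\,a_{s+1}\leq\phi_s,\qquad 16K\theta\,b_{s+1}\leq\phi_s.\]
Consequently, for $2\leq s<K$,
\[\phi_{s+1}\leq\tfrac{3}{16}\phi_s+\tfrac{1}{16}\phi_{s-1}.\]
Both $\phi_1$ and $\phi_2$ are at most $dn+2K\theta n\leq 19Kdn$, so induction gives $\phi_s\leq 19Kdn\cdot 2^{2-s}$. By the choice of $K$, we have $\phi_K<d$ and hence $a_K=0$. Every line therefore agrees with $E$ after round $K$.
\qed\end{proof}

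\begin{theorem}
\label{thm:algo}
Fix $\varepsilon>0$. Given $d\geq 1$, every error of degeneracy at most $d$ can be corrected deterministically from its products with $O(d^{1+\varepsilon}\polylog n)$ fixed vectors on each side, using $O(nd^{1+\varepsilon}\polylog n)$ further operations.
\end{theorem}

\begin{proof}
Algorithm~\ref{alg:main} is correct by Lemma~\ref{lem:correctness}. Since $m=O(d\log n)$, the matrix $H$ has $O(d^{1+\varepsilon}\polylog n)$ rows, and these are the test vectors of line~\ref{line:tests}. The matrix $N$ always has at most $Kn\theta$ nonzeros, and $H$ has $\polylog n$ ones per column. In each round, forming the $n$ vectors $H(E-N)_{\ell}$, decoding them and updating $N$ thus take $O(nd^{1+\varepsilon}\polylog n)$ operations. There are $O(\log n)$ rounds.
\qed\end{proof}

\begin{corollary}
\label{cor:exponents}
Fix $r\geq 3$, $D\geq r$ and $0\leq\delta\leq 1$. In the model of Section~\ref{sec:pre}, each task below requires $n^{\omega(1,1,\delta)-o(1)}$ operations, and can be done deterministically with $O(n^{\omega(1,1,\delta)+\varepsilon})$ operations for every $\varepsilon>0$. Here detection is by deterministic $D$-bounded algorithms, while correction may be randomized and may use unbounded values.
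\begin{enumerate}
\item[(a)] Detecting or correcting up to $k$ erroneous entries, where $k=\Theta(n^{2\delta})$ and $1\leq k\leq n^2$.
\item[(b)] Detecting or correcting the errors supported on a pattern of degeneracy $d=\Theta(n^{\delta})$. The lower bound holds for every such pattern, even if it is known. The upper bound needs only $d$.
\item[(c)] Detecting the errors of rank one, where $\delta=1$.
\end{enumerate}
\end{corollary}

\begin{proof}
The lower bounds follow from Theorems~\ref{thm:detect} and~\ref{thm:correct} and Lemma~\ref{lem:width}. For correction in~(a), use a square block of side $\lfloor\sqrt{k}\rfloor$ as the pattern. For the upper bounds, evaluate the tests of Lemma~\ref{lem:width} or Theorem~\ref{thm:algo} by fast rectangular multiplication, and recall that $k$ nonzeros have degeneracy at most $\sqrt{k}$.
\qed\end{proof}

\section{Concluding remarks}

For three or more factors, the number of test vectors in a two-sided certificate determines the cost of deterministic detection with bounded values, for every class of errors. It also determines the exponent of correction for every pattern. In particular, correcting $k$ erroneous entries with ring operations and comparisons costs $\Omega(R(\lfloor\sqrt{k}\rfloor))=\Omega((\sqrt{k}n^2)^{\omega/3})$. An algorithm with $o(\sqrt{k}n^2)$ operations would thus yield a bilinear algorithm that beats the schoolbook product. In this sense, the term $\sqrt{k}n^2$ of~\cite{WW23} cannot be improved for three factors without fast matrix multiplication.

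\medskip
The bounds are relative to the tensor rank, so they give an exponent above two only if $\omega>2$. In that case three factors are strictly harder than two. Indeed, if $\kappa<2$ and $\omega(1,1,\kappa/2)>2$, then by convexity $\omega(1,1,\kappa/2)$ exceeds the exponent $\omega(1,1,\max\{\kappa-1,0\})$ that Graia~\cite{Graia26} attains for $n^{\kappa}$ errors in a product of two factors.

\medskip
Our model excludes integer division. Theorem~\ref{thm:detect} also leaves open the algorithms that have values of order $\alpha^{2r}$ or a higher fixed power and are nonlinear in $C$. Such an algorithm can compute its test vectors from $C$, and an undetected error is then an integer solution of a nonlinear system. We do not know whether this makes detection cheaper.

\begin{thebibliography}{99}

\bibitem{BS83}
W.~Baur and V.~Strassen. The complexity of partial derivatives. \emph{Theoretical Computer Science}, 22:317--330, 1983.

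\bibitem{BGGW24}
H.~Bennett, K.~Gajulapalli, A.~Golovnev, and E.~Warton. Matrix multiplication verification using coding theory. In \emph{APPROX/RANDOM}, 2024. arXiv:2309.16176.

\bibitem{BGGW25}
H.~Bennett, K.~Gajulapalli, A.~Golovnev, and E.~Warton. Output-sparse matrix multiplication using compressed sensing. arXiv:2508.10250, 2025.

\bibitem{BCS97}
P.~B\"urgisser, M.~Clausen, and M.~A. Shokrollahi. \emph{Algebraic Complexity Theory}. Springer, 1997.

\bibitem{BL92}
P.~B\"urgisser and T.~Lickteig. Verification complexity of linear prime ideals. \emph{Journal of Pure and Applied Algebra}, 81:247--267, 1992.

\bibitem{Chen26}
X.~Chen. Deterministic verification and computation of real matrix products have the same arithmetic exponent. arXiv:2611.34814, 2026.

\bibitem{Flanders62}
H.~Flanders. On spaces of linear transformations with bounded rank. \emph{Journal of the London Mathematical Society}, 37:10--16, 1962.

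\bibitem{FS12}
M.~A. Forbes and A.~Shpilka. On identity testing of tensors, low-rank recovery and compressed sensing. In \emph{STOC}, 2012. arXiv:1111.0663.

\bibitem{Freivalds77}
R.~Freivalds. Probabilistic machines can use less running time. In \emph{IFIP Congress}, pages 839--842, 1977.

\bibitem{GLLPT17}
L.~G\k{a}sieniec, C.~Levcopoulos, A.~Lingas, R.~Pagh, and T.~Tokuyama. Efficiently correcting matrix products. \emph{Algorithmica}, 79:428--443, 2017.

\bibitem{Graia26}
O.~Graia. Optimal deterministic fully sparse matrix multiplication. arXiv:2608.18496, 2026.

\bibitem{HP18}
C.~H\"ager and H.~D. Pfister. Approaching miscorrection-free performance of product codes with anchor decoding. \emph{IEEE Transactions on Communications}, 66(7), 2018.

\bibitem{KW14}
I.~Korec and J.~Wiedermann. Deterministic verification of integer matrix multiplication in quadratic time. In \emph{SOFSEM}, 2014.

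\bibitem{Kunnemann18}
M.~K\"unnemann. On nondeterministic derandomization of Freivalds' algorithm: Consequences, avenues and algorithmic progress. In \emph{ESA}, 2018. arXiv:1806.09189.

\bibitem{LR83}
G.~Lotti and F.~Romani. On the asymptotic complexity of rectangular matrix multiplication. \emph{Theoretical Computer Science}, 23:171--185, 1983.

\bibitem{MR26}
C.~Musco and I.~Ramesh. Nearly instance optimal sparse matrix approximation from matrix-vector products. arXiv:2606.12179, 2026.

\bibitem{Schwartz80}
J.~T. Schwartz. Fast probabilistic algorithms for verification of polynomial identities. \emph{Journal of the ACM}, 27:701--717, 1980.

\bibitem{Strassen73}
V.~Strassen. Vermeidung von Divisionen. \emph{Journal f\"ur die reine und angewandte Mathematik}, 264:184--202, 1973.

\bibitem{WW23}
Y.-L. Wu and H.-L. Wang. Correcting matrix products over the ring of integers. arXiv:2307.12513, 2023.

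\bibitem{Zemor01}
G.~Z\'emor. On expander codes. \emph{IEEE Transactions on Information Theory}, 47:835--837, 2001.

\end{thebibliography}

\end{document}
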